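# MAXIMUM LIKELIHOOD ESTIMATION OF THE NUMBER OF MODES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the likelihood ratio for $K$ against $K+1$ modes of a univariate density. The likelihood is taken in its spacings form, which for $K=1$ gives the estimate of Bickel and Fan (1996). For every sample size and every density with at most $K$ modes, the log likelihood ratio is bounded by a random variable whose law depends neither on the density nor on $K$. Under the null hypothesis, the log likelihood ratio divided by $\log n$ converges to $3\sqrt3$ if the density is a positive constant on some interval. Under a mild tail condition, the limit is $12\sqrt3/5$ for smooth densities with nondegenerate critical points, and $3.953\ldots$ for wedge-shaped densities. These constants are the exact minimal penalties for selecting the number of modes. Without any smoothness or tail condition, the likelihood ratio test separates $K$ from $K+1$ modes at the minimax rate $(\log n)/n$ in squared Hellinger distance.

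*Key words and phrases:* Branching random walk, likelihood ratio test, minimal penalty, MLE, number of modes, spacings.

## 1. Introduction

The number of modes is one of the first features that one reads from a density estimate. For a kernel estimate, it is determined largely by the bandwidth. Bickel and Fan (1996) showed that maximum likelihood can estimate a unimodal density together with its mode, with no smoothing parameter at all. Their method takes unimodality as given. In this paper we ask whether the same likelihood can decide how many modes there are.

The usual theory does not apply. Both hypotheses are infinite dimensional and nonconvex, and the position of a superfluous mode is not identified. Moreover, each maximized log likelihood typically exceeds the true one by an amount of order $n^{1/3}$. This is far larger than the difference that we need to evaluate.

Our starting point is that the Bickel–Fan likelihood is a product over the spacings of the sample, and therefore extends to any number of modes. We show in Section 2 that a single distribution-free random variable bounds the gain in log likelihood from every superfluous mode. This gives tests and lower confidence bounds that are valid for all sample sizes and all densities.

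We then find the exact first order size of the gain. For densities with a flat piece, and for piecewise smooth densities satisfying power-type conditions, it is $\gamma\log n$. The constant $\gamma$ is explicit, lies between $3.953\ldots$ and $3\sqrt3$, and depends only on the order of the flattest point of the density. For these densities a penalty of $a\log n$ per mode is consistent when $a>\gamma$, and selects a diverging number of modes when $a<\gamma$. In particular, BIC fails.

Finally, we show that the method misses only modes whose removal changes the density by $O((\log n)/n)$ per mode in squared Hellinger distance. For one extra mode, no test can improve on this rate. Related issues and examples are in Sections 3 and 4, and the proofs are in Section 5.

The classical tests for modality use the critical bandwidth (Silverman (1981)), the dip (Hartigan and Hartigan (1985)) or the excess mass (Müller and Sawitzki (1991)). See Ameijeiras-Alonso et al. (2019) for a review. Donoho (1988) showed that only lower confidence bounds for the number of modes are possible. Finite sample bounds were developed further by Hengartner and Stark (1995) and by Dümbgen and Walther (2008), whose multiscale test has optimality properties for alternatives described by the slope of the density. Davies and Kovac (2004) control modality by taut strings, and Arias-Castro and Jiang (2022) fit multimodal densities by dynamic programming.

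Less is known about likelihood ratios. Robertson and Wegman (1978) and Woodroofe and Sun (1999) studied them for a fixed ordering. Bellec (2018) and Chatterjee and Lafferty (2019) bounded the cost of an unknown mode in regression by logarithmic terms. For finite location mixtures, the minimal penalty has order $\log\log n$ (Gassiat and van Handel (2013)). We know of no earlier null theory, or minimal penalty, for the nonparametric likelihood ratio of $K$ against $K+1$ modes.

## 2. Problems and Main Results

The words increasing and decreasing are used in the weak sense. A *zigzag with $K$ peaks* of a function or sequence $g$ is a set of arguments $p_1<q_1<p_2<\cdots<q_{K-1}<p_K$ with $g(q_j)<\min\{g(p_j),g(p_{j+1})\}$ for all $j$. Let $M(g)$ be the largest number of peaks in a zigzag. Thus $M(g)=1$ means that $g$ is unimodal. The number of modes $K(f)$ of a density $f$ is the minimum of $M(f|_A)$ over sets $A$ of full Lebesgue measure. Put $\mathcal F_K=\{f:K(f)\le K\}$.

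Let $X_1<\cdots<X_n$, $n\ge2$, be the order statistics of a sample from $f$, with distribution function $F$. Write $N=n-1$ and $D_i=X_{i+1}-X_i$. Define

$$\ell_K=\max\Big\{\sum_{i=1}^N\log g_i:\ g_i>0,\ \sum_{i=1}^Ng_iD_i=1,\ M(g)\le K\Big\},\qquad \Lambda_K=\ell_{K+1}-\ell_K. \tag{2.1}$$

Here $g_i$ is the height of the fitted density on $(X_i,X_{i+1})$. This is the maximum spacing criterion of Cheng and Amin (1983) and Ranneby (1984).

Bickel and Fan place the mode at an observation $X_j$, omit that observation, and maximize the likelihood of the others. Each remaining observation then contributes the height on the adjacent spacing in the direction of $X_j$. Hence their log likelihood, maximized over $j$, is exactly $\ell_1$.

For $\lambda>0$, let $\hat K(\lambda)$ be the smallest maximizer of $\ell_K-\lambda K$ over all $K\ge1$. No upper bound on $K$ is imposed.

Let $Z$ be a Gamma$(n+1)$ variable independent of the data, and put $X_0=-\infty$, $X_{n+1}=\infty$. Then

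$$E_i=Z\{F(X_{i+1})-F(X_i)\},\qquad 0\le i\le n,$$

are independent standard exponential variables (Pyke (1965)). Call a positive sequence $r=(r_1,\ldots,r_N)$ a *wave* if its indices can be cut into three consecutive, possibly empty, segments with the following property: either $r$ or $1/r$ is increasing and at least $1$ on the first, decreasing on the second, and increasing and at most $1$ on the third. Set

$$G(r)=\sum_{i=1}^N\{\log r_i-(r_i-1)E_i\},\qquad W=\max\{G(r):r\text{ is a wave}\}. \tag{2.2}$$

The law of $W$ depends only on $n$.

**Theorem 1.** *Let $f$ be any density with $K(f)<\infty$. With probability one,*

$$0\le\Lambda_K\le W\quad\text{for all }K\ge K(f).$$

*Moreover, $E\exp(2W/3)\le(n+2)^{2\sqrt3}$.*

**Remark 1.** Let $\lambda$ be the upper $\alpha$ quantile of $W$, or the explicit upper bound

$$3\sqrt3\log(n+2)+\tfrac32\log(1/\alpha). \tag{2.3}$$

The test that rejects when $\Lambda_K>\lambda$ has level at most $\alpha$ over all of $\mathcal F_K$. Also, $\hat K(\lambda)$ is a lower confidence bound for $K(f)$ with coverage at least $1-\alpha$. The density may be unbounded or discontinuous, and its tails are arbitrary.

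To describe the exact size of $\Lambda_K$, we define a *flatness index* $k\in[1,\infty]$ for two classes of densities.

(A) If $K(f)<\infty$ and $f$ is a positive constant on some interval, then $k=\infty$.

(B) Suppose that $f$ is positive and continuous on an open interval and vanishes outside it. Suppose that $f$ is continuously differentiable on this interval, except possibly at finitely many points $x_j$, and that

$$|f'(x)|\asymp|x-x_j|^{k_j-1}\quad\text{as }x\to x_j,\qquad 1\le k_j<\infty.$$

Suppose also that $|f'|/f^2$ is bounded away from zero on the part of the interval outside any neighborhood of the set $\{x_j\}$. Then $k=\max_jk_j$, with $k=1$ if there are no such points.

Throughout the paper, $0<\beta<1$ and $s=(1-\beta)^{-1/2}$. Define

$$\gamma(k)=\min_{0<\beta<1}\ \frac1\beta\max\Big\{\frac{1+4s}{3},\ \frac{4k}{2k+1}\,s\Big\}, \tag{2.4}$$

where $4k/(2k+1)$ is read as $2$ when $k=\infty$.

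**Theorem 2.** *Let $f$ satisfy* (A) *or* (B)*, with flatness index $k$. For each fixed $K\ge K(f)$,*

$$\frac{\Lambda_K}{\log n}\xrightarrow{P}\gamma(k).$$

*The same limit holds for $\sup_{K\ge K(f)}\Lambda_K/\log n$. Furthermore, $W/\log n\xrightarrow{P}3\sqrt3$.*

**Remark 2.** Elementary calculus gives

$$\gamma(1)=\tfrac13+4\cos\big(\tfrac13\arccos\tfrac14\big)=3.953\ldots,\qquad \gamma(2)=\frac{12\sqrt3}{5}=4.156\ldots,\qquad \gamma(\infty)=3\sqrt3=5.196\ldots.$$

More generally, $\gamma(k)=\gamma(1)$ for $k\le1.57$, and $\gamma(k)=6\sqrt3\,k/(2k+1)$ for $k\ge1.61$. The limit does not involve the number, heights or curvatures of the true modes. The case $k=\infty$ shows that Theorem 1 and the critical value (2.3) are sharp to first order.

We turn to power. Let $H^2(f,\mathcal F_j)=\inf_{g\in\mathcal F_j}\int(\sqrt f-\sqrt g)^2$.

**Theorem 3.** (a) *There is a universal constant $C$ with the following property. Let $\lambda\ge1$ and $K(f)<\infty$. With probability at least $1-P(W>\lambda)-e^{-2\lambda}-e^{-n/6}$, we have $\hat K(\lambda)\le K(f)$ and*

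$$nH^2(f,\mathcal F_j)\le C\lambda\{K(f)-j\}\qquad\text{for all }\hat K(\lambda)\le j\le K(f).$$

(b) *Fix $j\ge1$. For any sequence of tests of $\mathcal F_j$ against*

$$\{f\in\mathcal F_{j+1}:\ nH^2(f,\mathcal F_j)\ge(\log n)/8\},$$

*the sum of the two maximal error probabilities has lower limit at least $1$.*

**Remark 3.** Take $\lambda=6\log n$, and note that $\hat K(\lambda)=j+1$ implies $\Lambda_j>\lambda$. Both errors of the test $\Lambda_j>\lambda$ therefore tend to zero, uniformly over $\mathcal F_j$ and over all $f\in\mathcal F_{j+1}$ with $nH^2(f,\mathcal F_j)>6C\log n$. By (b), this rate is minimax.

For comparison, cut a gap of length $\delta$ out of the middle of a uniform density. The likelihood ratio detects it once $\delta$ exceeds a multiple of $(\log n)/n$. The dip is Lipschitz in the Kolmogorov distance, and so it keeps its null limit law as long as $\delta=o(n^{-1/2})$.

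Theorems 1–3 determine how large a penalty is needed.

**Theorem 4.** *Let $\hat K=\hat K(a\log n)$ with $a>0$.*

(a) *If $a>3\sqrt3$, then $P\{\hat K=K(f)\}\to1$ for every density with finitely many modes.*

(b) *Let $f$ satisfy* (A) *or* (B)*, with flatness index $k$. If $a>\gamma(k)$, then $P\{\hat K=K(f)\}\to1$. If $a<\gamma(k)$, then $\hat K\to\infty$ in probability.*

A new mode brings with it a new antimode. BIC would charge $\log n$ for their two positions, or $2\log n$ if their heights were counted as well. Either charge is too small at every density covered by (b).

## 3. Discussion

**Computation.** The constraint in (2.1) can be absorbed into a criterion that is additive over monotone segments; see Section 5. One incremental pass of the pool-adjacent-violators algorithm from each left endpoint, for each direction of monotonicity, evaluates all segments. Dynamic programming then gives $\ell_1,\ldots,\ell_K$ in $O(Kn^2)$ operations. The same method computes $W$ from simulated exponential variables.

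**Origin of the Constants.** Near a fitted peak or valley, the fit has steps of all orders of length, and each step gains about half of a $\chi_1^2$ variable. Two nearby candidate positions share their long steps but not their short ones. The gain therefore behaves like a branching random walk. Over a flat stretch of $L$ observations, its maximum is about $\frac{3\sqrt3}{2}\log L$ for a peak, and the same for a valley.

A critical point of order $k$ provides one effectively flat stretch of $n^{2k/(2k+1)}$ observations. A slope provides $n^{1/3}$ stretches of $n^{2/3}$ observations each. These two possibilities give the two terms in (2.4).

**Open Questions.** Theorem 2 is a first order result. The analogy with branching random walks suggests a correction $-\frac92\log\log n$ for $W$, but we have not proved this, nor a limit distribution. We therefore expect (2.3) to be conservative, and suggest simulating the quantiles of $W$. The boundary case $a=\gamma(k)$ of Theorem 4 is also left open.

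## 4. Examples

The first four densities below are the test cases of Bickel and Fan (1996). Conditions (A) and (B) are checked directly, and the last column comes from Theorem 2.

| Density | $k$ | Limit of $\Lambda_1/\log n$ |
|---|---|---|
| Exponential | 1 | $3.953\ldots$ |
| Asymmetric double exponential | 1 | $3.953\ldots$ |
| Triangular | 1 | $3.953\ldots$ |
| Gaussian | 2 | $12\sqrt3/5$ |
| Cauchy | 2 | $12\sqrt3/5$ |
| $\frac12N(-1,1)+\frac12N(1,1)$ | 4 | $8\sqrt3/3$ |
| Uniform | $\infty$ | $3\sqrt3$ |

Every finite Gaussian mixture whose critical points are nondegenerate has $k=2$, whatever its number of modes.

## 5. Proofs

We use three elementary facts about $M$. The empty sequence has $M=0$.

(M1) $M(u)\le K$ if and only if the indices can be cut into $2K$ consecutive, possibly empty, segments on which $u$ is alternately increasing and decreasing.

(M2) If $u$ is the concatenation of $u'$ and $u''$, then $M(u')+M(u'')-1\le M(u)\le M(u')+M(u'')$. For the lower bound, join two zigzags and drop the lower of the two peaks that meet.

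(M3) The averages of $f$ over consecutive intervals form a sequence with at most $K(f)$ modes. Indeed, on each interval $f$ is at least its average on a set of positive measure, and at most its average on a set of positive measure.

For a positive sequence $u$, put $Q(u)=\sum_{i=1}^N(\log u_i-u_iD_i)$. Optimizing over a scale factor gives

$$\max\{Q(u):M(u)\le K\}=\ell_K+N\log N-N.$$

The maximum is attained, since the constraint is closed and $Q$ has compact upper level sets. We call a maximizer a *$K$-fit*.

Let $\mu_i=E_i/D_i$. This is $Z$ times the average of $f$ over the $i$th spacing, so $M(\mu)\le K(f)$. If $b$ lies between $a>0$ and $\mu_i$, then $(a/b-1)(b/\mu_i-1)\ge0$, and hence

$$(\log a-aD_i)-(\log b-bD_i)\le\log(a/b)-(a/b-1)E_i. \tag{5.1}$$

For an interval $I$ of indices, define $G_I$ and $W(I)$ as in (2.2), using only $i\in I$. Padding with ones shows that $W(I)$ increases with $I$. A *bump* is a unimodal sequence $r\ge1$, and a *dip* is the reciprocal of a bump. A bump, a dip, and one followed by the other are all waves. We shall use the familiar identity

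$$G_I(r)=2G_I(\sqrt r)-\sum_{i\in I}(\sqrt{r_i}-1)^2E_i. \tag{5.2}$$

Let $h(x)=x-1-\log x$, so that $h(x)\ge(\sqrt x-1)^2$. The maximum of $G_I$ over constants is $|I|\,h(\sum_IE_i/|I|)$. Therefore

$$\Big|\Big(\sum_{i\in I}E_i\Big)^{1/2}-|I|^{1/2}\Big|\le W(I)^{1/2}. \tag{5.3}$$

Suppose that $r$ is monotone on $I$ and $|r_i-1|\le\Delta\le1/2$. Taylor expansion, summation by parts and (5.3) give

$$|G_I(r)|\le C\Delta\{\sqrt{|I|W(I)}+W(I)\}+C\Delta^2|I|. \tag{5.4}$$

Here and below, $C$ denotes a constant that may change from line to line.

Theorem 1 rests on two lemmas. Cancelling a peak against a neighboring valley is the basic move of topological simplification (Edelsbrunner et al. (2002)). The first lemma shows that some cancellation moves every entry toward any prescribed sequence with fewer modes.

**Lemma 1.** *Let $u$ and $w$ be real sequences of equal length with $M(w)<M(u)$. There are a number $c\in[\min u,\max u]$ and consecutive, possibly empty, intervals $I^+,I^0,I^-$, in this or the reverse order, such that*

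$$w\le c<u\ \text{ on }I^+,\qquad u=c\ \text{ on }I^0,\qquad u<c\le w\ \text{ on }I^-.$$

*Moreover, $u$ is unimodal on $I^+$ and $-u$ is unimodal on $I^-$. The sequence $v$ obtained by replacing $u$ by $c$ on these intervals has $M(v)<M(u)$.*

**Proof.** Let $J=M(u)\ge2$. Choose a zigzag $p_1<q_1<\cdots<p_J$ such that $u$ is monotone between successive points, increasing before $p_1$, and decreasing after $p_J$.

For a peak $p$, let $b_p$ be the largest value of $u$ at a neighboring valley. For $c\in[b_p,u_p]$, let $I_p(c)$ be the maximal interval containing $p$ on which $u>c$; it is empty if $c=u_p$. Call $c$ admissible for $p$ if $w\le c$ on $I_p(c)$. The intervals $I_p(c)$ shrink as $c$ increases and are unchanged by a sufficiently small increase. Hence the admissible levels form a closed interval $[c_p,u_p]$.

For a valley $q$, let $b_q$ be the smaller value of $u$ at its neighboring peaks. For $c\in[u_q,b_q]$, let $I_q(c)$ be the maximal interval containing $q$ on which $u<c$. Call $c$ admissible for $q$ if $w\ge c$ on $I_q(c)$. These levels form an interval $[u_q,c_q]$.

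Suppose that $c_p>c_q$ for every neighboring pair. Then $c_p>b_p$ and $c_q<b_q$ for all peaks and valleys. We can thus choose inadmissible levels $c_p'\in(b_p,c_p)$ and $c_q'\in(c_q,b_q)$, still with $c_p'>c_q'$ for neighbors. Each $I_p(c_p')$ contains a point where $w>c_p'$, and each $I_q(c_q')$ contains a point where $w<c_q'$. Neighboring intervals are disjoint, so these points are in the same order as the peaks and valleys. They form a zigzag of $w$ with $J$ peaks, a contradiction.

Hence $c_p\le c_q$ for some neighbors $p,q$. Since $u_q\le c_p\le c_q\le u_p$, the level $c=c_p$ is admissible for both. Take $I^+=I_p(c)$ and $I^-=I_q(c)$, and let $I^0$ consist of the remaining indices from $p$ to $q$. The unimodality assertions follow from $b_p\le c\le b_q$.

By symmetry, assume $p<q$. From the preceding valley, or the left end, up to $p$ we have $v=\min(u,c)$. From $p$ to $q$ we have $v=c$. From $q$ to the next peak we have $v=\max(u,c)$. Thus $v$ increases over these three stretches and equals $u$ elsewhere. By (M1), $M(v)\le J-1$. ∎

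The second lemma is a form of the identity of Spitzer (1956). We use the following known fact; see Abramson and Pitman (2011), and Groeneboom and Pyke (1983) for related work on spacings. For a random walk with $m$ i.i.d. continuous steps, the unordered lengths of the faces of the greatest convex minorant are distributed as the cycle lengths of a uniform random permutation of $m$ objects. Given the lengths, the increments over the faces are independent, and a face of length $l$ has the increment law of $l$ steps.

**Lemma 2.** (a) *Let $\mathcal I\ni1$ be a relatively closed subinterval of $(0,\infty)$. Let $Y_m$ be the maximum of $G_{\{1,\ldots,m\}}(r)$ over decreasing sequences with values in $\mathcal I$. Put $S_l=E_1+\cdots+E_l$ and $y_l=\max_{t\in\mathcal I}\{l\log t-(t-1)S_l\}$. Then*

$$\sum_{m\ge0}z^mEe^{\beta Y_m}=\exp\Big\{\sum_{l\ge1}\frac{z^l}{l}Ee^{\beta y_l}\Big\}.$$

*The same holds for increasing sequences.*

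(b) *If $1\le a_l\le A$ and $\sum_mb_mz^m=\exp(\sum_la_lz^l/l)$, then $b_m\asymp\exp\{\sum_{l\le m}(a_l-1)/l\}$, with constants depending only on $A$.*

**Proof.** (a) Let $\bar E_i$ be the slopes of the greatest convex minorant of the partial sums. For decreasing $r$, summation by parts gives $\sum r_iE_i\ge\sum r_i\bar E_i$, with equality if $r$ is constant on faces. The termwise maximizer of $\log r_i-(r_i-1)\bar E_i$ is $1/\bar E_i$ truncated to $\mathcal I$. It is decreasing and constant on faces. Hence $Y_m$ is the sum, over the faces, of the maxima over constants. The identity follows from the quoted fact and the exponential formula for cycles. Reversing the indices gives the increasing case.

(b) Differentiation gives $mb_m=\sum_{l\le m}a_lb_{m-l}\asymp\sum_{i<m}b_i$. The last sum is at most $\exp(\sum_{l\le m}a_l/l)$. For a lower bound, let $m'=\lfloor m/(2A)\rfloor$. Then $\exp\{\sum_{l\le m'}a_l(z^l-1)/l\}$ is the generating function of a law with mean at most $m/2$. Markov's inequality gives $\sum_{i<m}b_i\ge\frac12\exp(\sum_{l\le m'}a_l/l)$. Since $\sum_{m'<l\le m}a_l/l\le2A^2$, the result follows. ∎

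**Proof of Theorem 1.** Let $K\ge K(f)$ and let $u$ be a $(K+1)$-fit. If $M(u)\le K$, then $\Lambda_K=0$. Otherwise apply Lemma 1 with $w=\mu$, and put $I=I^+\cup I^0\cup I^-$. The sequence $v$ lies between $u$ and $\mu$, and $u/v$ is a wave equal to $1$ outside $I$. By (5.1),

$$\Lambda_K\le Q(u)-Q(v)\le G_I(u/v)\le W(I)\le W. \tag{5.5}$$

For the moment bound, write $\Gamma(a)=\sqrt{2\pi}\,a^{a-1/2}e^{-a+\omega(a)}$. It is classical that $\omega$ is decreasing, that $0<\omega(a)<1/(12a)$, and that $\omega(l)>1/(12l+1)$ for integers $l\ge1$. The density of $S_l/l$ is proportional to $e^{-lh(x)}/x$, and $\int_0^\infty e^{-ah(x)}dx/x=\sqrt{2\pi/a}\,e^{\omega(a)}$. Therefore

$$\alpha_l:=Ee^{\beta lh(S_l/l)}=s\exp\{\omega((1-\beta)l)-\omega(l)\}=s+O(1/l). \tag{5.6}$$

Fix the orientation of a wave and its three segments. The maxima over the segments are independent. They are covered by Lemma 2(a) with $\mathcal I=[1,\infty)$, $(0,\infty)$ and $(0,1]$. For the middle choice, $y_l=lh(S_l/l)$. Of the other two values of $y_l$, one equals this and the other is zero. The three exponential moments thus add up to $1+2\alpha_l$. Summing over orientations and segments, we obtain for $|I|=m$

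$$Ee^{\beta W(I)}\le2\,[z^m]\exp\Big\{\sum_l(1+2\alpha_l)\frac{z^l}{l}\Big\}\le C_\beta m^{2s}. \tag{5.7}$$

Here $[z^m]$ extracts a coefficient, and the last step is Lemma 2(b).

Now let $\beta=2/3$, so that $s=\sqrt3$. By (5.6),

$$\sqrt3\le\alpha_l\le\sqrt3\,e^{9/(52l)}\le\sqrt3\,(1+0.19/l).$$

The series in (5.7) is therefore the product of $(1-z)^{-1-2\sqrt3}$ and a series with nonnegative coefficients whose sum is at most $\exp(0.38\sqrt3\,\pi^2/6)<3$. The coefficients of the first factor increase, and the $N$th is

$$\frac{\Gamma(n+2\sqrt3)}{\Gamma(n)\,\Gamma(1+2\sqrt3)}\le\frac{(n+\sqrt3)^{2\sqrt3}}{6}.$$

We used $(\log\Gamma)'(x)\le\log x$, Jensen's inequality, and $\Gamma(1+2\sqrt3)>\Gamma(4)$. The stated bound follows. ∎

Theorem 2 requires two more lemmas. The first measures the gain from moving a sequence toward $\mu$.

**Lemma 3.** *Let $v$ be a positive sequence, $I$ a nonempty interval, $m=M(v|_I)$ and $c>0$.*

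(a) *Let $w$ be monotone on $I$, with either $v\le c\le w\le\mu$ on $I$ or $v\ge c\ge w\ge\mu$ on $I$. Let $u=w$ on $I$ and $u=v$ elsewhere. Then $M(u)\le M(v)+3-m$ and*

$$Q(u)-Q(v)\ge\sum_{i\in I}\big(1-\sqrt{c/w_i}\big)^2E_i-(m+3)W.$$

(b) *Suppose that $v$ is a $K$-fit for some $K\ge K(f)$, that $m\le2$, and that $0<\delta\le1$. If $v\le c$ and $\mu\ge ce^{\delta}$ on $I$, or if $v\ge c$ and $\mu\le ce^{-\delta}$ on $I$, then $\delta^2|I|\le100W$.*

**Proof.** (a) The bound on $M(u)$ follows from (M2), applied to the three parts into which $I$ divides the indices. Two applications of (5.1) give

$$Q(v)-Q(u)\le G_I(v/c)+G_I(c/w).$$

The sequence $v/c$ can be cut into at most $m+1$ dips or at most $m$ bumps. Hence the first term is at most $(m+1)W$. Since $\sqrt{c/w}$ is a bump or a dip, (5.2) bounds the second term by $2W-\sum_I(1-\sqrt{c/w_i})^2E_i$.

(b) Apply (a) with $w=ce^{\pm\delta}$. Then $M(u)\le K+2$, so $Q(u)-Q(v)\le2W$ by Theorem 1. Since $(1-e^{\mp\delta/2})^2\ge\delta^2/7$, we get $\delta^2\sum_IE_i\le49W$. Finally, (5.3) gives $|I|\le2\sum_IE_i+2W$. ∎

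The next lemma gives the lower bound that matches (5.7). Its proof uses the multiscale second moment method for branching random walks, as presented by Kistler (2015).

**Lemma 4.** *Let $B_L$ be the maximum of $G_{\{1,\ldots,L\}}$ over bumps, or its maximum over dips. For $s\ge\sqrt3$, $\varepsilon>0$ and all large $L$,*

$$P\{B_L\ge(s^3/2-\varepsilon)\log L\}\ge L^{-(s^3-3s)/2-\varepsilon}.$$

**Proof.** We treat bumps. For dips, replace $[1,1+\Delta]$ by $[1-\Delta,1]$ and reverse the direction of monotonicity and of the truncations. Put $\kappa=1+(s^3-3s)/2\ge1$. Fix a large integer $J$ and a small $\eta>0$, and let

$$L_j=\lfloor L^{j/J}/4\rfloor,\qquad \Delta_{j+1}=L_j^{-1/2}/\log L,\qquad 1\le j\le J.$$

*One scale.* For $2\le j\le J$, let $Y$ be the variable of Lemma 2(a) with $m=L_j-L_{j-1}$ and $\mathcal I=[1,1+\Delta_j]$. For the moment let $\beta\in(0,1)$ be arbitrary. We have $0\le y_l\le lh(S_l/l)$. By (5.6) with a larger $\beta$, the variables $e^{\beta y_l}$ are uniformly integrable.

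If $l\Delta_j^2\to0$, then $y_l\le\Delta_j|S_l-l|\to0$ in probability, so $Ee^{\beta y_l}\to1$. If $l\Delta_j^2\to\infty$, then $y_l=lh(S_l/l)1_{\{S_l<l\}}$ with probability tending to one. This converges in law to half the squared positive part of a standard normal variable, so $Ee^{\beta y_l}\to(1+s)/2$. The values of $l$ within a factor $\log L$ of $\Delta_j^{-2}$ contribute $O(\log\log L)$ to the sum in Lemma 2(b). Consequently,

$$Ee^{\beta Y}=L^{\Psi(\beta)+o(1)},\qquad \Psi(\beta)=\frac{s-1}{2J}.$$

Now take the $\beta$ that corresponds to the given $s$. Under the law with density proportional to $e^{\beta Y}$, Chernoff's bound shows that $Y/\log L\to\Psi'(\beta)=s^3/(4J)$ in probability. Since $\beta\Psi'(\beta)-\Psi(\beta)=\kappa/(2J)$, changing the measure back gives

$$P\Big\{Y\ge\frac{s^3/4-\eta}{J}\log L\Big\}\ge L^{-\kappa/(2J)-o(1)}. \tag{5.8}$$

*All scales.* For an integer $x\in(L/3,2L/3)$, the set $\{i:L_{j-1}<|i-x|\le L_j\}$ consists of two intervals. Read each of them outward from $x$ and form its variable $Y$. Let $A_j(x)$ be the event that both variables satisfy the inequality in braces in (5.8). Then $\pi_j=P(A_j(x))\ge L^{-\kappa/J-o(1)}$. The event $A(x)=\bigcap_{j=2}^JA_j(x)$ has probability $\Pi=\prod_{j=2}^J\pi_j$.

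For a pair $x,x'$, let $j\in\{1,\ldots,J\}$ be the least index with $|x-x'|\le2L_j$. Consider the events $A_i(x)$ and $A_i(x')$ for $i<j$, together with $A_i(x)$ for $i\ge j+2$. For large $L$ they depend on disjoint sets of variables. Hence

$$P\{A(x)\cap A(x')\}\le\prod_{2\le i<j}\pi_i^2\prod_{j+2\le i\le J}\pi_i\le\Pi^2L^{(J-j+3)\kappa/J+o(1)}.$$

The proportion of pairs with index $j$ is $O(L^{-(J-j)/J})$. Let $\mathcal N$ be the number of $x$ for which $A(x)$ occurs. Since $\kappa\ge1$,

$$P(\mathcal N>0)\ge\frac{(E\mathcal N)^2}{E\mathcal N^2}\ge L^{1-\kappa-3\kappa/J-o(1)}. \tag{5.9}$$

*Assembling a bump.* By (5.7), the bound (5.9) remains true if we also require $W(\{1,\ldots,L\})\le C\log L$, for a large enough $C$. On this event choose an $x$ for which $A(x)$ occurs.

On each interval of scale $j$, take the sequence that attains $Y$, and raise it to $1+\Delta_{j+1}$ wherever it is smaller. Use the value $1+\Delta_2$ for $|i-x|\le L_1$, and the value $1$ for $|i-x|>L_J$. The result is a bump. By (5.4), the central piece and each of the modifications affect $G$ by $O(1)$. Thus

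$$B_L\ge\frac{2(J-1)}{J}(s^3/4-\eta)\log L-O(1).$$

Taking $J$ large and $\eta$ small completes the proof. ∎

**Proof of Theorem 2.** We work on the event that $W\le6\log n$ and $\max_{1\le i\le n}|F(X_i)-i/n|\le n^{-2/5}/2$. Its probability tends to one. Constants may depend on $f$.

Under (B), we may assume that there is at least one point $x_j$. Otherwise, add any point of the interval, with exponent $1$. Put $t_j=F(x_j)$, $d(t)=\min_j|t-t_j|$ and $\varphi=\log f\circ F^{-1}$. Since $\varphi'=(f'/f^2)\circ F^{-1}$,

$$|\varphi'(t)|\ge c_0\,d(t)^{k-1}\ \text{ for }t\notin\{t_j\},\qquad |\varphi'(t)|\asymp|t-t_j|^{k_j-1}\ \text{ as }t\to t_j. \tag{5.10}$$

By the mean value theorem for integrals, for large $n$,

$$\log\mu_i=\log Z+\varphi(\xi_i),\qquad |\xi_i-i/n|\le n^{-2/5}. \tag{5.11}$$

For $0\le\tau\le1/(2k+1)$, define

$$\rho=1-\tau,\qquad \theta=\tfrac23\{1+(k-1)\tau\},\qquad \Phi(\tau,\beta)=\rho-\theta+2\theta s.$$

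Then $2/3\le\theta\le\rho$. The function $\Phi$ is affine in $\tau$, and its values at the two endpoints are the two terms in (2.4). It is convex in $\beta$, so $\Phi/\beta$ is quasiconvex in $\beta$. Sion's minimax theorem gives

$$\gamma(k)=\min_\beta\max_\tau\Phi/\beta=\max_\tau\min_\beta\Phi/\beta. \tag{5.12}$$

*Upper bound.* Under (A), the upper bound follows from Theorem 1. Assume (B). Take any $K\ge K(f)$ with $\Lambda_K>0$, and let $u$, $c$ and $I$ be as in the proof of (5.5). We first show that $I$ is short.

Write $b=|I|$, fix $i_0\in I$, and put $d_0=\max\{d(i_0/n),b/n\}$. Suppose that $b\ge n^{2/3}$. One of $I^+,I^0,I^-$ contains an interval $I'$ of length at least $c_1b$, at distance at least $c_1b$ from every $nt_j$. The function $d$ is $1$-Lipschitz, and $n^{-2/5}=o(b/n)$. Hence $d\ge c_2d_0$ on the convex hull of $\{\xi_i:i\in I'\}$.

By (5.10) and (5.11), the values of $\log\mu$ on the first and last thirds of $I'$ are separated by a gap of at least $2\delta$, where $\delta=c_3(b/n)d_0^{k-1}\le1$. On one of these thirds, therefore, $\log(\mu/c)$ has constant sign and modulus at least $\delta$. By Lemma 1, on this third $u$ lies weakly on the other side of $c$ and has at most two modes. Lemma 3(b) yields

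$$b^3d_0^{2k-2}\le Cn^2\log n.$$

Define $\tau$ by $n^{-\tau}=\max\{d(i_0/n),n^{-1/(2k+1)}\}$. The last inequality implies $b\le n^\theta\log n$ for large $n$. This also holds when $b<n^{2/3}$. None of the constants depends on $K$.

Divide the possible values of $i_0$ into $O(\log n)$ classes, within each of which $n^{-\tau}$ varies by at most a factor of two. A class with value $\tau$ lies in a bounded number of intervals of length $O(n^\rho)$. For this class there is thus a deterministic family of $O(n^{\rho-\theta})$ windows of length $O(n^\theta\log n)$, one of which contains $I$.

Let $W^*$ be the largest value of $W(\cdot)$ over all these windows. By (5.5), $\sup_{K\ge K(f)}\Lambda_K\le W^*$ on our event. By (5.7),

$$Ee^{\beta W^*}\le n^{\max_\tau\Phi(\tau,\beta)+o(1)}.$$

Markov's inequality and (5.12) give $W^*\le\{\gamma(k)+o_P(1)\}\log n$.

*Lower bound.* Fix $K\ge K(f)$; constants may now depend on $K$. Under (B), take a maximizing $\tau$ on the right side of (5.12) and a point $t_j$ with $k_j=k$. For a small $c_4>0$, let

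$$R=\{i:\ c_4n^{-\tau}\le i/n-t_j\le2c_4n^{-\tau}\}.$$

Under (A), put $\rho=\theta=1$. Let $R$ consist of the $i$ for which $i/n$ lies in a fixed compact interval interior to the image under $F$ of the flat piece.

In both cases $|R|\asymp n^\rho$, and $\log\mu$ varies by at most $Cn^{-\theta/2}$ on each subinterval of $R$ of length at most $n^\theta$. Under (B), this follows from (5.10), (5.11) and the identity $\theta-1-(k-1)\tau=-\theta/2$. Choose $s\ge\sqrt3$ with $\theta(s^3-3s)=\rho-\theta$. Then

$$\theta s^3=(\rho-\theta+2\theta s)/\beta\ge\gamma(k). \tag{5.13}$$

Fix $0<\theta'<\theta$ and put $L=\lfloor n^{\theta'}\rfloor$. Cut $R$ into $2K$ parts of nearly equal length. The middle third of each part contains at least $c_5n^{\rho-\theta'}$ disjoint windows of length $2L$. For small $\varepsilon>0$,

$$\theta'(s^3-3s+2\varepsilon)<\rho-\theta'.$$

By Lemma 4 and independence, the following holds with probability tending to one. Every middle third contains a window that carries a dip on its first half and a bump on its second half, with total value of $G$ at least $(s^3-2\varepsilon)\log L$. It also contains such a window with the bump first.

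Let $v$ be a $K$-fit. By (M1), some part $R'$ lies within one of its $2K$ monotone segments. Put $\delta_n=n^{-\theta/2}\log n$. We claim that, for large $n$,

$$|\log(v_i/\mu_i)|\le\delta_n\quad\text{on the middle third of }R'. \tag{5.14}$$

Suppose that $v_i>\mu_ie^{\delta_n}$ there. By monotonicity, $v\ge v_i$ on an interval of $\lfloor c_6n^\theta\rfloor$ indices of $R'$ with endpoint $i$. On this interval $\mu\le v_ie^{-\delta_n/2}$. Lemma 3(b) then gives $\log^2n\le C\log n$, which is false for large $n$. The other direction is the same.

Suppose that the segment containing $R'$ is a decreasing one; the increasing case is symmetric. Take a window $V$ as above in the middle third of $R'$, with the dip first, and let $r$ be its wave. Let $c$ be any value of $v$ on $V$. Put $u=cr$ on $V$ and $u=v$ elsewhere. One decreasing segment is thereby replaced by three segments, decreasing, increasing and decreasing. Thus $M(u)\le K+1$.

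On $V$, (5.14) gives $cD_i=E_i\{1+O(\delta_n)\}$ and $v_i/c=1+O(\delta_n)$. Consequently,

$$Q(u)-Q(v)=G_V(r)-G_V(v/c)+O\Big(\delta_n\sum_{i\in V}(|r_i-1|+\delta_n)E_i\Big).$$

By (5.4), $G_V(v/c)=o(1)$. By (5.3), $\sum_VE_i=O(L)$. Since $G_V(r)\ge0$, (5.2) gives $\sum_V(\sqrt{r_i}-1)^2E_i\le2W$. The Cauchy–Schwarz inequality then gives $\sum_V|r_i-1|E_i=O(\sqrt L\log n)$. As $\theta'<\theta$, the remainder is $o(1)$. We conclude that

$$\Lambda_K\ge\theta'(s^3-2\varepsilon)\log n-o(1).$$

Let $\varepsilon\downarrow0$ and $\theta'\uparrow\theta$, and use (5.13). This proves both assertions about $\Lambda_K$. The assertion about $W$ follows from Theorem 1 and the case of the uniform density. ∎

**Proof of Theorem 3.** (a) We work on the event that $W\le\lambda$, $\max(E_0,E_n)\le2\lambda+2$ and $Z\ge n/2$. It has the stated probability, by the exponential tail and Chernoff's bound. By Theorem 1, $\hat K=\hat K(\lambda)\le K(f)$.

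Let $v$ be a $\hat K$-fit. Then $M(v)=\hat K$, and for every positive sequence $u$,

$$Q(u)-Q(v)\le\lambda\{M(u)-M(v)\}. \tag{5.15}$$

Replacing one entry $v_i$ by $1/D_i$ increases $Q$ by $h(v_iD_i)$. By (M2), it increases $M$ by at most $2$. Together with (5.3), this gives

$$\max_{0\le i\le n}E_i\le6\lambda,\qquad \max_{1\le i\le N}v_iD_i\le6\lambda. \tag{5.16}$$

Fix $j$ with $\hat K\le j<K(f)$, and put $\nu=K(f)-j$. Choose a finite partition of a bounded interval, with all observations among its division points. Let $\phi$ equal the average of $Zf$ on each cell, and zero outside. We take the interval so long and the partition so fine that $\int|\phi-Zf|\le1$. By (M3), $M(\phi)\le K(f)$.

Regard $v$ as a step function, equal to $v_i$ on the $i$th spacing and zero outside $[X_1,X_n]$. Both $\phi$ and $v$ are now sequences indexed by the cells. Apply Lemma 1 repeatedly, starting from $\phi$ and always with $w=v$, until at most $j$ modes remain. This takes at most $\nu$ steps. The resulting function $\phi^*$ lies between $\phi$ and $v$.

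Each step changes the current function on at most four intervals on which it is monotone, and makes it constant there. The endpoints of all these intervals cut the changed region into at most $8\nu$ intervals $A$. Consider the first and the last step that change a given $A$. The first shows that $\phi$ is monotone on $A$ and that $\phi-v$ has constant sign there. The last shows that $\phi^*$ equals a constant $c$ on $A$. So either $v\le c\le\phi$ throughout $A$, or $\phi\le c\le v$ throughout $A$. We claim that

$$\int_A(\sqrt\phi-\sqrt c)^2\le24\lambda. \tag{5.17}$$

The interval $A$ consists of whole spacings, with indices in an interval $I$, and at most two remainders. Each remainder lies in one of the $n+1$ intervals determined by the data. The integrand is at most $\phi$ in the first case and at most $v$ in the second. By (5.16), each remainder contributes at most $6\lambda$.

If $I$ is nonempty, then $c>0$. The averages of $\phi$ over these spacings are the $\mu_i$, which are thus monotone on $I$. Lemma 3(a) with $w=\mu$, together with (5.15), gives

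$$\sum_{i\in I}(\sqrt{\mu_i}-\sqrt c)^2D_i\le(3-m)\lambda+(m+3)W\le6\lambda. \tag{5.18}$$

It remains to compare this sum with the integral over the whole spacings. In the first case write the integrand as $\psi(\phi)\phi$, with $\psi(x)=(1-\sqrt{c/x})^2$. In the second write it as $\psi(\phi)c$, with $\psi(x)=(1-\sqrt{x/c})^2$. On the $i$th spacing, the integral differs from the $i$th term of (5.18) by at most the oscillation of $\psi(\phi)$ times $E_i$ in the first case, or times $cD_i\le v_iD_i$ in the second. The function $\psi(\phi)$ is monotone on $A$ with values in $[0,1]$, so these oscillations add up to at most $1$. The total difference is at most $6\lambda$, and (5.17) follows.

Summing over $A$, we obtain $\int(\sqrt{Zf}-\sqrt{\phi^*})^2\le2+384\nu\lambda$. The density $g=\phi^*/\int\phi^*$ belongs to $\mathcal F_j$. (If $\phi^*=0$, take any $g\in\mathcal F_j$.) Normalizing a vector at most doubles its distance from a unit vector. Therefore

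$$Z\int(\sqrt f-\sqrt g)^2\le4(2+384\nu\lambda).$$

Since $Z\ge n/2$ and $\nu\lambda\ge1$, part (a) follows.

(b) Let $f_0\in\mathcal F_j$ be uniform on a union of $j$ disjoint closed intervals of total length $1$, one of which contains $[0,1/2]$. Put $\delta=(\log n)/(2n)$. Choose $m=\lfloor1/(4\delta)\rfloor$ disjoint open intervals of length $\delta$ in $[1/8,3/8]$. Let $f_i\in\mathcal F_{j+1}$ be obtained by removing the $i$th interval from the support and renormalizing.

For large $n$, there are $2j+1$ successive intervals of length $\delta$ on which alternately $f_i\ge1$ and $f_i=0$. If $g\in\mathcal F_j$, then $|\sqrt g-\sqrt{f_i}|\ge1/2$ almost everywhere on one of them. Otherwise $g$ would have a zigzag with $j+1$ peaks in every set of full measure. Hence $nH^2(f_i,\mathcal F_j)\ge n\delta/4=(\log n)/8$.

Let $T_i$ be the likelihood ratio of the sample for $f_i$ against $f_0$. Under $f_0$,

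$$ET_i=1,\qquad ET_i^2=(1-\delta)^{-n}=n^{1/2+o(1)},\qquad ET_iT_{i'}=\frac{(1-2\delta)^n}{(1-\delta)^{2n}}\le1\quad(i\ne i').$$

Thus the variance of $m^{-1}\sum_iT_i$ tends to zero. The total variation distance between the null law and the mixture of the alternatives therefore tends to zero, which proves (b). ∎

**Proof of Theorem 4.** Each $\mathcal F_j$ is closed in Hellinger distance. Indeed, a convergent sequence has a subsequence that converges almost everywhere, and the strict inequalities in a zigzag of the limit eventually hold along it. Thus $H^2(f,\mathcal F_{K(f)-1})>0$ when $2\le K(f)<\infty$. If $a>3\sqrt3$, Theorem 1 gives $P(W>a\log n)\to0$. Part (a) now follows from Theorem 3(a).

The estimate $\hat K(\lambda)$ is decreasing in $\lambda$. Part (a) therefore implies $P\{\hat K\ge K(f)\}\to1$ for every $a>0$. If $a>\gamma(k)$, Theorem 2 shows that, with probability tending to one, $\Lambda_K<a\log n$ for all $K\ge K(f)$. On this event $\hat K\le K(f)$. If $a<\gamma(k)$, then for each fixed $K\ge K(f)$,

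$$P(\hat K=K)\le P(\Lambda_K\le a\log n)\to0.$$

This proves (b). ∎
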